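# On the Shape and Cost of Exact Line Search in Policy Gradient Methods for Finite MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods converge linearly on finite MDPs when step-sizes are chosen by exact line search. We ask how hard this one-dimensional search is. With $n$ states and $k$ actions, the worst-case number of full swings of the loss along the search curve is $n$ for Frank-Wolfe and $\Theta(n^2k)$ for projected gradient descent. For mirror descent and natural policy gradient with fixed $k\ge3$, it is $n^{\Theta(\log n)}$. Nevertheless, for all four methods, a step-size attaining a $1-\epsilon$ fraction of the best improvement can be computed at the arithmetic cost of $k$ policy evaluations, up to polylogarithmic factors.

## 1 Introduction

Bhandari and Russo (2021) showed that Frank-Wolfe, projected gradient descent, mirror descent and natural policy gradient (NPG) converge linearly on finite MDPs under exact line search. One proof covers all four methods, because each traces a curve of policies that ends at the policy iteration update. They also gave a two-state example in which the best point lies strictly inside the curve, and observed that a fixed fraction of the best improvement suffices for linear convergence.

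Later work largely set line search aside. Xiao (2022) and Johnson et al. (2023) obtain linear rates with explicit step-sizes, and Liu et al. (2024) regard exact line search as unrealistic. Conservative and safe policy iteration maximize a simple lower bound on the improvement instead (Kakade and Langford, 2002; Metelli et al., 2021). These analyses do not describe the loss between the two ends of the curve.

In this work we study that function. How many times can it rise and fall, and what does it cost to minimize it globally? The first question separates methods that share a convergence proof: the answer is polynomial for the two Euclidean methods and quasi-polynomial for the two entropic ones. The second question has the same answer for all four. The whole function can be computed to high accuracy, and minimized, almost as quickly as it can be evaluated at $k$ points.

**Scope and purpose of this work:** We study one iteration on a known MDP. The lower bounds are worst-case constructions with very small transition probabilities. Running times count exact arithmetic operations, and we make no claim about numerical stability. Our purpose is to understand the line search subproblem, not to propose a faster MDP solver.

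**On related work:** Values vary monotonically when the policy moves along a segment at a single state (Dadashi et al., 2019). In general the loss is a rational function of the policy, with degree bounds given by Müller and Montúfar (2022). Our two polynomial upper bounds follow easily from this fact, so the contribution there is their tightness. Optimizing over mixtures of many base policies is NP-hard (Banijamali et al., 2019), but that result does not address a single parameter.

For the entropic methods, we replace sums of exponentials by their dominant terms. Freidlin and Wentzell (1984) use this idea for Markov chains, and Allamigeon et al. (2018) use it for central paths. The matching upper bound requires an $n^{O(\log n)}$ bound for parametric minimum arborescences, for which we know no earlier reference. Our algorithm combines offline divide-and-conquer over a sequence of updates (Eppstein, 1994) with elimination by polynomial kernel bases (Jeannerod and Villard, 2005; Zhou et al., 2012).

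## 2 Problem Formulation

An MDP has $n\ge2$ states, $k\ge2$ actions, costs $g(s,i)$, transition probabilities $P(s'|s,i)$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\rho$ with $\rho_{\min}=\min_s\rho(s)>0$. A policy assigns to each state a distribution $\pi(s)$ over actions. It induces a cost vector $g_\pi$ and a transition matrix $P_\pi$.

**Cost-to-go functions.** We write
$$J_\pi=(I-\gamma P_\pi)^{-1}g_\pi,\qquad Q_\pi(s,i)=g(s,i)+\gamma\sum_{s'}P(s'|s,i)J_\pi(s').$$
Adding a constant to all costs changes none of the curves or improvements below, so costs of either sign are allowed.

**Loss and occupancy.** The loss is $\ell(\pi)=(1-\gamma)\rho J_\pi$. The occupancy measure is $\eta_\pi=(1-\gamma)\rho(I-\gamma P_\pi)^{-1}$, and it satisfies $\eta_\pi\ge(1-\gamma)\rho$.

**Model of computation.** We count real arithmetic operations and comparisons, and allow $O(nk)$ evaluations of $\exp$ and $\log$. Let $\omega\in(2,3]$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One policy evaluation by elimination then costs $O(n^\omega+kn^2)$.

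## 3 Parametric shortest paths

Consider an acyclic directed graph on $m$ vertices with a source, a target, and edge lengths $a_e+b_et$. The distance $L(t)$ from source to target is concave and piecewise affine in $t$. Gusfield (1980) showed that it has at most $m^{O(\log m)}$ breakpoints. We use the converse.

**Fact 1** (Carstensen, 1983; Mulmuley and Shah, 2001). *There is a constant $c>0$ such that, for all large $m$, some such graph has a distance function with at least $m^{c\log m}$ breakpoints.*

We may delete vertices that lie on no source–target path, and translate $t$ so that all breakpoints exceed $1$. We may also assume $a_e,b_e>0$. To arrange this, number the vertices in topological order and add $C(1+t)(v-u)$ to the length of edge $(u,v)$, with $C$ large. Every source–target path gains the same affine function, so the breakpoints are unchanged.

## 4 A connection between policy improvement and spanning trees

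Fix a current policy $\pi$. The one-step gain of another policy $\bar\pi$ is
$$A_{\bar\pi}(s)=\langle\pi(s)-\bar\pi(s),Q_\pi(s,\cdot)\rangle.$$
An *arborescence* with root $r$ selects one outgoing edge at every other state, in such a way that every state reaches $r$. Let $\tilde P(s'|s,i)=\gamma P(s'|s,i)+(1-\gamma)\rho(s')$, which is positive.

**Lemma 1 (Improvement formula).** *Let $\bar\pi(s,i)=x_{s,i}/Z_s$, where $x_{s,i}\ge0$ and $Z_s=\sum_ix_{s,i}>0$. Define*
$$U_r=\sum_{\mathcal T}\ \prod_{(s,s')\in\mathcal T}\ \sum_i x_{s,i}\tilde P(s'|s,i),\qquad W=\sum_rZ_rU_r,$$
*where $\mathcal T$ ranges over arborescences with root $r$. Then*
$$\ell(\pi)-\ell(\bar\pi)=\sum_s\eta_{\bar\pi}(s)A_{\bar\pi}(s),\qquad \eta_{\bar\pi}(s)=\frac{Z_sU_s}{W}.\tag{1}$$

The first identity is the performance difference lemma (Kakade and Langford, 2002). The second is the Markov chain tree theorem (Anantharam and Tsoucas, 1989), which applies because $\eta_{\bar\pi}$ is the stationary law of $\tilde P_{\bar\pi}$.

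One might expect the direction $Q_\pi$ to be constrained by the dynamics. In fact it can be chosen freely.

**Lemma 2 (Prescribing the direction).** *Given $P$, $\gamma$, $\pi$ and any table $Q\in\mathbb R^{n\times k}$, there are costs for which $Q_\pi=Q$.*

*Proof.* Put $J(s)=\langle\pi(s),Q(s,\cdot)\rangle$ and $g(s,i)=Q(s,i)-\gamma\sum_{s'}P(s'|s,i)J(s')$. Then $J=g_\pi+\gamma P_\pi J$, so $J=J_\pi$ and $Q=Q_\pi$. ∎

Since $\eta_\pi$ does not depend on the costs, the table may be defined in terms of $\eta_\pi$.

## 5 Search curves for finite MDPs

Each method maps a step-size $\alpha$ to a policy $\pi_\alpha$.

**Frank-Wolfe.** For $\alpha\in[0,1]$, $\pi_\alpha=(1-\alpha)\pi+\alpha\pi_+$, where $\pi_+$ is greedy for $Q_\pi$.

**Projected gradient descent.** For $\alpha\ge0$, $\pi_\alpha(s)$ is the Euclidean projection of $y=\pi(s)-\alpha\eta_\pi(s)Q_\pi(s,\cdot)$ onto the simplex. Its coordinates are $(y_i-\lambda)^+$, where
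$$\lambda=\max_{S\neq\emptyset}\frac{\sum_{i\in S}y_i-1}{|S|}.$$
Since $\lambda$ is convex in $\alpha$, each action has positive probability on an interval of step-sizes. The projection is affine while its support is fixed. Hence $\pi_\alpha(s)$ is piecewise affine with at most $2k$ breakpoints. We also note that
$$\pi_\alpha(s,i)>0\iff\sum_j(y_j-y_i)^+<1.\tag{2}$$

**Mirror descent and NPG.** Here $\pi$ has full support. For $\alpha\ge0$, $\pi_\alpha(s,i)$ is proportional to
$$x_{s,i}(\alpha)=\pi(s,i)\exp\{-\alpha\kappa_sQ_\pi(s,i)\},\tag{3}$$
with $\kappa_s=\eta_\pi(s)$ for mirror descent and $\kappa_s=1$ for NPG.

**The line search objective.** Assume $\pi$ is not optimal. Define
$$\Delta(\alpha)=\ell(\pi)-\ell(\pi_\alpha),\qquad \Delta^*=\sup_\alpha\Delta(\alpha),\qquad \beta=\max_s\Big(J_\pi(s)-\min_iQ_\pi(s,i)\Big)>0.$$
Every method has $0\le A_{\pi_\alpha}(s)\le\beta$. This is immediate for Frank-Wolfe. The other updates minimize a positive multiple of $\langle\cdot,Q_\pi(s,\cdot)\rangle$ plus a nonnegative penalty that vanishes at $\pi(s)$. Each curve becomes greedy at its far end, so (1) gives
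$$\Delta\ge0,\qquad(1-\gamma)\rho_{\min}\beta\le\Delta^*\le\beta.\tag{4}$$

We measure oscillation by the *swing number*
$$V=\mathrm{TV}(\Delta)/\Delta^*,$$
where TV is total variation over all step-sizes. A monotone objective has $V=1$, and a unimodal one has $V\le2$. Each fluctuation counts in proportion to its size.

## 6 Main results: many valleys, but a fast search

Our first theorem determines the worst-case swing number of each method. Its upper bounds hold uniformly over costs, transitions, $\gamma$, $\rho$ and $\pi$. The lower bounds in parts (b) and (c) use uniform $\pi$ and uniform $\rho$, so they apply to the first iteration from the standard initialization. The second theorem shows that these oscillations do not prevent fast global search.

**Theorem 1 (Shape of the objective).**

**(a) Frank-Wolfe.** *We have $V\le n$, and $\ell(\pi_\alpha)$ has at most $n$ strict local minima. The supremum of $V$ over instances with $n$ states and two actions is exactly $n$.*

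**(b) Projected gradient descent.** *Both $V$ and the number of strict local minima are at most $n(2nk+1)$. For all large $n$ and all $k$, there are instances on which both are $\Omega(n^2k)$.*

**(c) Mirror descent and NPG.** *We have $V\le(k\log k)\,n^{O(\log n)}$. For all large $n$, all $k\ge3$ and every $\gamma\in(0,1)$, there is an instance with $n^{\Omega(\log n)}$ strict local minima. For a suitable $\gamma$, there is one with $V=n^{\Omega(\log n)}$.*

**Theorem 2 (Cost of global line search).** *For each of the four methods and any $\epsilon\in(0,1)$, a deterministic algorithm finds $\hat\alpha$ with $\Delta(\hat\alpha)\ge(1-\epsilon)\Delta^*$ in*
$$\tilde O\big(k\,(n^\omega+kn^2)\big)$$
*operations. The notation $\tilde O$ hides a fixed power of $\log\frac{nk}{\epsilon\rho_{\min}(1-\gamma)}$.*

**Discussion of results:**

1. *Deep and shallow valleys.* The proof of Theorem 2 approximates $\Delta$ within $\epsilon\Delta^*/4$ by $O(nk)$ rational pieces of degree at most $nd$, where $d=O\big(\log\frac{k}{\epsilon\rho_{\min}(1-\gamma)}\big)$. So $\Delta$ can alternately rise and fall by $\epsilon\Delta^*$ only $O(n^2kd)$ times. Superpolynomially many deep valleys therefore require an extremely small $(1-\gamma)\rho_{\min}$. At fixed $\gamma$, most of the minima in part (c) are shallow.

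2. *On inexact line search.* Bhandari and Russo's condition of attaining a fixed fraction of the best improvement refers to a global optimum. Theorem 2 shows that it can be enforced. For fixed $k$, the overhead is polylogarithmic relative to computing the exact gradient by elimination.

3. *Where the saving comes from.* Evaluating the loss once on each of $\Theta(nk)$ pieces would already take $\Theta(nk)$ policy evaluations. Our algorithm obtains a formula for every piece at a cost smaller by almost a factor of $n$.

### 6.1 Proof of Theorem 1

All constructions specify transitions and a table $Q$, and obtain costs from Lemma 2. Iterated limits are taken in the order written. They concern finitely many step-sizes, so finite parameter values approximate them as closely as desired.

**Part (a): Frank-Wolfe.** Consider an interval on which $\pi_\alpha$ is affine. By Cramer's rule, $\Delta$ is there a ratio of polynomials of degree at most $n$. Unless it is constant, it takes each value in $[0,\Delta^*]$ at most $n$ times, so its variation is at most $n\Delta^*$. Its derivative has at most $2n-2$ zeros, so the loss has at most $n-1$ interior strict local minima. Allowing for the endpoint $\alpha=1$ gives the upper bounds.

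For tightness, take states $1,\dots,n$ and a small $\varepsilon>0$. Both actions move from $s<n$ to $s+1$ with probability $\varepsilon^{2s}/2$. Action 1 also moves from $s>1$ to $s-1$ with probability $1/2$. The remaining probability stays at $s$. Let $\pi$ always play action 1. Set $Q(s,2)=0$, and let $Q(s,1)$ be $1$ for odd $s$ and $\varepsilon$ for even $s$. Then
$$\Delta(\alpha)=\alpha\sum_s\eta_{\pi_\alpha}(s)Q(s,1)\le1.$$

For $\alpha<1$, the stationary law $\nu$ of $P_{\pi_\alpha}$ satisfies $\nu(s+1)/\nu(s)=\varepsilon^{2s}/(1-\alpha)$. At $\alpha_j=1-\varepsilon^{2j-1}$ it concentrates on state $j$ as $\varepsilon\to0$. Let $\gamma\to1$ and then $\varepsilon\to0$. The values $\Delta(0),\Delta(\alpha_1),\dots,\Delta(\alpha_n)$ tend to $0,1,0,1,\dots$, so $V\to n$.

**Part (b): Projected gradient descent.** The curve has at most $2nk+1$ affine pieces. Applying the argument of part (a) to each piece gives the upper bounds.

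For the lower bound, let $m=\lfloor(n-3)/3\rfloor$. The states are a hub, two absorbing states $\oplus$ and $\ominus$, $m$ selector states, and two lanes of $m$ states leading to $\oplus$ and $\ominus$ respectively. Any spare states copy the hub. Take $\pi$ and $\rho$ uniform, and let $\varepsilon,\zeta>0$ be small. We give each non-absorbing state transitions and a vector $q_s$, and consider the policy $\mathrm{Proj}(\pi(s)-tq_s)$ for $t\in(0,1)$.

* The hub moves to a uniformly random selector state and has $q_s=0$.
* In a lane, action 1 returns to the hub and every other action advances one step. With $q_s=(0,1,\dots,1)$, the probability of advancing is $\frac{k-1}k(1-t)$.
* At selector states, action 1 returns to the hub. Index all the other selector actions by $j=1,\dots,m(k-1)$. For each integer $p$ with $m(j-1)<p\le mj$, action $j$ enters a lane with probability $\zeta^j\varepsilon^{p^2}$. It enters at the state $mj+1-p$ steps from $\oplus$ if $p$ is odd, and that many steps from $\ominus$ if $p$ is even. The remaining probability returns to the hub.

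Choose the selector vectors so that action $j$ has positive probability exactly when $t<t_j:=1-\varepsilon^{2mj+1}$. This is possible by (2). If $0=q_1<\dots<q_k$, coordinate $i\ge2$ vanishes at time $1/\sum_{l<i}(q_i-q_l)$. Solving successively for $q_2,\dots,q_k$ realizes any decreasing sequence of positive times.

Set $Q(s,\cdot)=\delta q_s/\eta_\pi(s)$ at non-absorbing states, $Q(\oplus,\cdot)=\frac k{k-1}(0,1,\dots,1)$, and $Q(\ominus,\cdot)=0$. The step $\alpha=t/\delta$ produces the policy just described. For small $\delta$ we have $\Delta^*\le1$. As $\delta\to0$ and then $\gamma\to1$, formula (1) shows that $\Delta(t/\delta)$ tends to the probability of absorption at $\oplus$.

Now take $t=1-\varepsilon^{2p_0}$ with $1\le p_0\le m^2(k-1)$. The first selector action still in use is $j=\lceil p_0/m\rceil$. As $\zeta\to0$, absorption from the hub occurs through this action with probability tending to one. Up to factors bounded above and below independently of $\varepsilon$, its route $p$ has relative weight
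$$\varepsilon^{p^2+2p_0(mj+1-p)}\ \propto\ \varepsilon^{(p-p_0)^2}.$$
As $\varepsilon\to0$, route $p_0$ dominates. Moreover, every non-absorbing state reaches the hub with probability tending to one. Thus $\Delta$ tends to $1-1/n$ for odd $p_0$ and to $1/n$ for even $p_0$.

This gives $V=\Omega(n^2k)$. Each of $m(k-1)$ rational pieces contains $m$ of these alternating points, which also gives $\Omega(n^2k)$ strict local minima.

**Part (c): Mirror descent and NPG.** Steps 1–3 prove the lower bounds, and Steps 4–5 prove the upper bound.

**Step 1: Two distances that cross many times.** Take the graph of Section 3 with $m=\lfloor\sqrt{(n-3)/8}\rfloor$ vertices. Its breakpoints are $t_1<\dots<t_N$, where $N=n^{\Omega(\log n)}$. Choose $h\in(0,1)$ smaller than half their minimum spacing. The second difference
$$2L(t+h)-L(t)-L(t+2h)$$
is positive at each $t_j-h$ and zero at each $t_j$. Let $c_0>0$ be smaller than all these positive values.

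Joining two shifted copies of the graph in series gives graphs $G^+$ and $G^-$ with distances
$$L^+(t)=2L(t+h),\qquad L^-(t)=L(t)+L(t+2h)+c_0.$$
Here $c_0$ is added to the edges leaving the source of $G^-$. All edge lengths still have the form $a_e+b_et$ with $a_e,b_e>0$. By construction,
$$L^+(t_j-h)>L^-(t_j-h),\qquad L^+(t_j)<L^-(t_j).\tag{5}$$

**Step 2: The MDP.** Create a hub $o$, absorbing states $\oplus$ and $\ominus$, and one state for each edge of $G^+$ and $G^-$. The hub moves to a uniformly random edge leaving one of the two sources.

Let $K$ be large. At an edge state $e$, action 2 *advances* with probability $e^{-Ka_e}$ and otherwise returns to $o$. All other actions return to $o$. Advancing means moving to a uniformly random edge that leaves the head of $e$. If that head is the target of $G^+$ or $G^-$, it means moving to $\oplus$ or $\ominus$ respectively.

Add a mirror copy of all edge states, with $\oplus$ and $\ominus$ exchanged. Mirror states return to the same hub, but the hub never enters them. There are at most $8m^2+3$ states so far, and we pad to $n$ with copies of the hub. Take $\pi$ and $\rho$ uniform.

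Let $z(\oplus)=1$, $z(\ominus)=0$, and $z(s)=1/2$ elsewhere. Prescribe
$$Q(s,1)=0,\qquad Q(e,2)=\delta b_e/\kappa_e,\qquad Q(s,i)=\tfrac k{k-2}z(s)\quad(i\ge3),$$
with $Q(s,2)=0$ at non-edge states. For small $\delta$ we have $\Delta^*\le1$.

Take $\alpha=Kt/\delta$ with $t>0$, and let $\delta\to0$. Then $A_{\pi_\alpha}(s)\to z(s)$, and edge $e$ advances with limiting probability
$$\theta_e=\frac{e^{-Ka_e}}{1+e^{Kb_et}},\qquad \tfrac12e^{-K(a_e+b_et)}\le\theta_e\le e^{-K(a_e+b_et)}.$$
If $\bar\eta$ is the occupancy measure of the limiting chain, (1) gives
$$\Delta(Kt/\delta)\to\tfrac12+\tfrac12\big(\bar\eta(\oplus)-\bar\eta(\ominus)\big).\tag{6}$$

**Step 3: Reading off the oscillations.** In the limiting chain, let $\tau$ be the absorption time, and let $\sigma=\pm1$ record absorption at $\oplus$ or $\ominus$. Put $\varphi(s)=\mathbb E_s[\gamma^\tau\sigma]$. Then
$$\bar\eta(\oplus)-\bar\eta(\ominus)=\frac1n\sum_s\varphi(s).$$

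The two absorbing states cancel in this sum. For an edge state $e$ and its mirror $e'$, trajectories absorbed before reaching $o$ also cancel. Hence $\varphi(e)+\varphi(e')=2r_e\varphi(o)$, where $r_e$ is the discounted probability of reaching $o$ from $e$. It follows that
$$\bar\eta(\oplus)-\bar\eta(\ominus)=C\,\frac{F^+-F^-}{1-F^0},\qquad C=\frac{\#\text{hubs}+2\sum_er_e}{n}>0.\tag{7}$$
Here $F^+$, $F^-$ and $F^0$ are the discounted probabilities that one excursion from $o$ ends at $\oplus$, $\ominus$ and $o$.

Summing over paths gives $F^\pm=\exp\{-KL^\pm(t)+O(1)\}$ as $K\to\infty$, for each fixed $\gamma\in(0,1]$.

First fix any $\gamma<1$. Take $K$ large and then $\delta$ small. By (5)–(7), $\Delta(Kt/\delta)$ is below $1/2$ at every $t=t_j-h$ and above $1/2$ at every $t=t_j$. Since $\Delta$ is analytic, the loss has at least $N-1$ strict local minima.

Next, in (7), let $\gamma\to1$ and then $K\to\infty$. At $\gamma=1$ we have $1-F^0=F^++F^-$ and $r_e\ge1-\theta_e$. So $C\to(n-2)/n$, and the fraction in (7) tends alternately to $-1$ and $1$. The values in (6) tend alternately to $1/n$ and $1-1/n$. This gives $V=\Omega(N)$.

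**Step 4: Counting dominant terms.** We now consider an arbitrary instance. The following lemma is proved in Appendix A.

**Lemma 3 (Parametric arborescences).** *In a complete directed graph on $n$ vertices with edge lengths affine in $\alpha$, the minimum length of an arborescence with a given root has at most $N_n:=n^{2+19\lceil\log_2n\rceil}$ affine pieces.*

Substitute (3) into Lemma 1 and expand. Each of $U_s$ and $W$ becomes a sum of at most $M=(nk)^n$ exponentials of affine functions of $\alpha$.

The largest term of $U_r$ corresponds to a minimum arborescence for the lengths
$$\min_i\big\{-\log\big(x_{s,i}(\alpha)\tilde P(s'|s,i)\big)\big\}.$$
Divide the axis into at most $n^2k$ intervals on which these lengths and $\max_i\log x_{r,i}$ are affine. By Lemma 3, the logarithms of the largest terms of $U_r$ and of $Z_rU_r$ each have at most $n^2kN_n$ affine pieces. For $W$, we take the maximum of $n$ such convex functions, which has at most $n^3kN_n$ pieces.

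Thus, for each $s$, at most $2n^3kN_n$ intervals suffice to fix a largest term $e^{\lambda(\alpha)}$ of $U_s$ and a largest term $e^{\mu(\alpha)}$ of $W$.

**Step 5: Variation on one interval.** By (1), $\Delta=\sum_sf_s$, where $f_s=\eta_{\pi_\alpha}(s)A_{\pi_\alpha}(s)\in[0,\Delta^*]$. On one of the intervals from Step 4, write $f_s=ue^\psi$ with
$$u=e^{\lambda-\mu}\sum_ix_{s,i}(\alpha)\big(J_\pi(s)-Q_\pi(s,i)\big),\qquad\psi=(\log U_s-\lambda)-(\log W-\mu).$$
Both brackets in $\psi$ are convex and take values in $[0,\log M]$. Hence $\mathrm{TV}(\psi)\le4\log M$.

Let $c$ be the slope of $\lambda-\mu$, and write $Q_i=Q_\pi(s,i)$. The derivative $u'$ is a positive multiple of
$$\sum_i\pi(s,i)\,(J_\pi(s)-Q_i)(c-\kappa_sQ_i)\,e^{(c-\kappa_sQ_i)\alpha}.$$
Ordered by exponent, the coefficients change sign at most twice, because their signs follow a quadratic in $Q_i$. By Descartes' rule for exponential sums, $u'$ is identically zero or has at most two zeros. So $u$ has at most three monotone pieces.

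Where $u$ is nondecreasing, $f_s'\ge-\Delta^*|\psi'|$. The total decrease of $f_s$ there is at most $\Delta^*\mathrm{TV}(\psi)$, and its total increase exceeds its total decrease by at most $\Delta^*$. The nonincreasing case is symmetric. The variation of $f_s$ on the interval is therefore at most $\Delta^*(3+8\log M)$. Summing over intervals and states,
$$V\le2n^4kN_n\big(3+8n\log(nk)\big)=(k\log k)\,n^{O(\log n)}.\qquad∎$$

### 6.2 Proof of Theorem 2

We first compute $Q_\pi$ and $\eta_\pi$, and then proceed in three steps.

**Step 1: Polynomial weights.** For the two Euclidean methods, let $w_{s,i}(\alpha)=\pi_\alpha(s,i)$. For the two entropic methods, let $w_{s,i}=x_{s,i}/\max_jx_{s,j}$. In every case $\pi_\alpha(s)\propto w_s(\alpha)$, $0\le w_{s,i}\le1$, and $\sum_iw_{s,i}\ge1$. Put $\bar w_{s,i}=\sup_\alpha w_{s,i}(\alpha)$.

**Lemma 4 (Perturbing the weights).** *Fix $\alpha$ and $\delta\le1/(2k)$. Suppose $\tilde w\ge0$ and $|\tilde w_{s,i}-w_{s,i}(\alpha)|\le\delta\bar w_{s,i}$ for all $s,i$. Then the policy $\tilde\pi(s)\propto\tilde w_s$ satisfies*
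$$|\ell(\tilde\pi)-\ell(\pi_\alpha)|\le\frac{6k^2\delta\beta}{1-\gamma}.$$

Set
$$\delta=\frac{\epsilon\rho_{\min}(1-\gamma)^2}{24k^2},\qquad E=\frac{6k^2\delta\beta}{1-\gamma},\qquad d=\lceil8\log(1/\delta)\rceil.$$
By (4), $E\le\epsilon\Delta^*/4$. We construct weights $\tilde w(\alpha)$ that satisfy Lemma 4 and are piecewise polynomial of degree at most $d$, with at most $3k$ breakpoints per state. Each formula is valid on the closure of its piece.

For the Euclidean methods, take $\tilde w=w$. For projected gradient descent, one sort gives a supporting line of the convex threshold $\lambda$ from Section 5. Repeatedly evaluating at intersections of known supporting lines finds its $O(k)$ pieces in $\tilde O(k^2)$ operations per state.

For the entropic methods, $\log w_{s,i}$ is concave. Its kinks are among the at most $k-1$ breakpoints of $\max_j\log x_{s,j}$. The set where $w_{s,i}\ge\delta\bar w_{s,i}$ is therefore an interval, and outside it we set $\tilde w_{s,i}=0$. Inside it, $w_{s,i}=\bar w_{s,i}e^v$, where $v\in[\log\delta,0]$ is piecewise affine. Replace $e^v$ by its Taylor polynomial of degree $d$. The error is at most
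$$\left(\frac{e\log(1/\delta)}{d+1}\right)^{d+1}\le\delta,$$
which also ensures nonnegativity. This takes $\tilde O(k^2)$ operations per state.

Let $\tilde\Delta$ be the improvement along the resulting curve. It has at most $3nk+1$ rational pieces, and $|\tilde\Delta-\Delta|\le E$. On an unbounded last piece the weights are bounded polynomials, hence constant, so we truncate that piece to unit length.

**Step 2: Computing all pieces together.** Define polynomial row vectors of length $n+1$ by
$$R_s(\alpha)=\sum_i\tilde w_{s,i}(\alpha)\,\big(e_s^\top-\gamma P(\cdot|s,i),\ -g(s,i)\big).$$
Forming every version of every row costs $\tilde O(k^2n^2)$. At any valid $\alpha$, the $n$ rows are independent, and their kernel is spanned by $(J_{\tilde\pi_\alpha},1)$. Let $y_0=(0,\dots,0,1)$ and $y_1=(-(1-\gamma)\rho,\ \ell(\pi))$. On each piece,
$$\tilde\Delta=\frac{y_1z}{y_0z}$$
for any nonzero polynomial kernel vector $z$.

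Sorting the breakpoints gives a sequence of polynomial matrices, each differing from the previous one in a single row. Ties may be broken arbitrarily. The intermediate matrices are valid at the tied point, so they too have rank $n$.

**Lemma 5 (A sequence of kernels).** *Consider $O(nk)$ matrices in $\mathbb R[\alpha]^{n\times(n+1)}$ of rank $n$ and degree at most $d$, each obtained from the previous one by replacing a row. Let $y_0,y_1$ be constant rows. In $\tilde O(kdn^\omega)$ operations, one can compute for every matrix the pair $(y_0z,y_1z)$, for some nonzero polynomial kernel vector $z$. These polynomials have degree at most $(n+1)d$.*

**Step 3: Global maximization.** For polynomials of degree $D$, greatest common divisors and the number of real roots in an interval can be computed in $\tilde O(D)$ operations (Lickteig and Roy, 2001). Reduce each piece to lowest terms $p/q$. Since $\tilde\Delta$ is bounded, $q$ has no zero on the piece.

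To decide whether $\tilde\Delta\ge v$ somewhere on a subinterval, test one endpoint and then test for a root of $p-vq$. Doing this on all pieces costs $\tilde O(n^2k)$. Bisection on $v\in[-E,\beta+E]$ finds a level $v\ge\max\tilde\Delta-E$ and a piece on which $\tilde\Delta\ge v$ somewhere.

Bisect this piece $\lceil\log_2(4d^2/\delta)\rceil$ times, always keeping a half on which $\tilde\Delta\ge v$ somewhere. Let $\alpha^\circ$ be such a point in the final interval, and output the midpoint $\hat\alpha$.

On the original piece, of length $\Lambda$, we have $|\tilde w_{s,i}|\le2\bar w_{s,i}$. Markov's inequality for polynomials gives $|\tilde w_{s,i}'|\le4d^2\bar w_{s,i}/\Lambda$. Hence
$$|\tilde w_{s,i}(\alpha^\circ)-w_{s,i}(\hat\alpha)|\le2\delta\bar w_{s,i}.$$
Applying Lemma 4 with $2\delta$,
$$\Delta(\hat\alpha)\ge v-2E\ge\max\tilde\Delta-3E\ge\Delta^*-4E\ge(1-\epsilon)\Delta^*.\qquad∎$$

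## 7 Conclusion and Future Work

Four policy gradient methods with a common convergence proof have line search objectives of very different complexity. The worst-case swing number is linear in $n$ for Frank-Wolfe, quadratic for projected gradient descent, and $n^{\Theta(\log n)}$ for mirror descent and NPG. All four objectives can still be optimized globally at nearly the cost of $k$ policy evaluations.

Two questions remain. Our upper bound for the entropic methods controls total variation, but not the number of arbitrarily shallow local minima. Counting those is a real root problem for structured exponential sums, in the spirit of Koiran's (2011) real $\tau$-conjecture. We also do not know whether approximate line search for NPG can be done in a polynomial number of operations independent of $\gamma$ and $\rho$.

## Appendix A: Proofs of supporting lemmas

### Proof of Lemma 3

We compute the optimum using $O(\log n)$ rounds of comparisons. Bounding breakpoints by the number of parallel rounds follows Mulmuley (1999), and merging components along shortest paths follows Lovász (1985). Recomputing shortest paths after every round of merges would give only $n^{O(\log^2n)}$. We show that a constant number of min-plus squarings between merges is enough.

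**The procedure.** Fix $\alpha$ and a root $r$. Subtract from the edges leaving each vertex their minimum length. This lowers the optimum by the sum of these minima over non-root vertices, and makes all lengths nonnegative. With nonnegative lengths, the optimum OPT equals the least length of an edge set through which every vertex reaches $r$.

We maintain three objects:

* A multigraph $G$ with nonnegative lengths, to which edges are only added.
* A table $D$ with zero diagonal, in which $D(u,v)$ is the length of some walk from $u$ to $v$ in $G$. Initially it holds the edge lengths, and its entries only decrease.
* A partition of the vertices into blocks, initially singletons. Each block has a center that all its members reach by paths of length zero. The root is the center of its block.

Phase $j=0,1,\dots$ has three steps.

1. Square $D$ five times in the min-plus sense, obtaining its 32nd power.
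2. Call a block *active* if it omits $r$ and has fewer than $2^{j+1}$ vertices. For each active block $B$ with center $c$, let $R_c=\min_{v\notin B}D(c,v)$, attained at $v_c$. For every $v\ne c$, add an edge $c\to v$ of length $(D(c,v)-R_c)^+$, and lower $D(c,v)$ to that value.
3. Let each active block point to the block containing $v_c$, and merge the connected components of this pointer graph. In each component, the pointers lead either to one inactive block or to one cycle. Keep the center of that inactive block, or of any block on the cycle.

The new edges $c\to v_c$ have length zero, so the centers retain their property. By induction, every block omitting $r$ has at least $2^j$ vertices at the start of phase $j$. After $\lceil\log_2n\rceil$ phases only the root block remains, and then $\mathrm{OPT}=0$.

**Claim 1.** *After step 1 of phase $j$, let $B$ be active. Let $p$ be a simple path in $G$ from $u$ to $v$ whose edges all have tails in $B$. Then $D(u,v)$ is at most the length of $p$.*

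Put $m=|B|$, so that $2^j\le m<2^{j+1}$. The edges of $p$ created in phase $i<j$ have distinct tails. These tails were centers of disjoint blocks inside $B$, each of size at least $2^i$. So there are at most $m/2^i$ such edges. If $u_i$ counts the edges of $p$ created in phase $i$ or later, then $u_i\le2m/2^i$.

Call a subpath *certified* if the entry of $D$ for its endpoints is at most its length. We show that, at the start of each phase $i\le j$, $p$ splits into at most $16m/2^i$ segments, each either certified or a single edge not yet created. For $i=0$, use the individual edges, of which there are at most $m$.

Suppose the statement holds at phase $i<j$. The certified segments form at most $u_i+1$ consecutive runs. After step 1, the union of up to 32 consecutive certified segments is certified. Regrouping leaves at most
$$u_i+(u_i+1)+\frac{16m}{32\cdot2^i}\le\frac{5.5\,m}{2^i}\le\frac{16m}{2^{i+1}}$$
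segments. Edges created in step 2 are certified at creation, which completes the induction.

At the start of phase $j$, every edge of $p$ exists and there are fewer than 32 segments. Step 1 then certifies all of $p$, proving the claim.

**Claim 2.** *Adding the new edges at $c$ lowers OPT by exactly $R_c$.*

Process the active blocks one at a time, and let $D(c,\cdot)$ denote the row before it is lowered. Edges added for other blocks have tails outside $B$, so Claim 1 still applies to $B$.

An arborescence uses at most one new edge out of $c$. That edge can be replaced by an old walk that is longer by at most $R_c$. So OPT falls by at most $R_c$.

Conversely, take an old optimal arborescence and follow it from $c$ to the first vertex $v\notin B$. By Claim 1, this path has length at least $D(c,v)\ge R_c$. Delete its edges. Add the new edge $c\to v$, of length $D(c,v)-R_c$, together with zero-length paths from the members of $B$ to $c$. The path from $v$ to $r$ is intact, so every vertex still reaches $r$. Hence OPT falls by at least $R_c$, proving the claim.

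**Counting pieces.** The original optimum is thus the sum of the initial minima at non-root vertices and all the numbers $R_c$.

Now let $\alpha$ vary. The initial subtraction divides the axis into at most $n^2$ intervals on which $D$ is affine. On any such interval, one squaring takes $n^2$ minima of $n$ affine functions, and so creates at most $n^3$ subintervals. Selecting the vertices $v_c$ multiplies the number of intervals by at most $n^2$, as does taking positive parts. Merging needs no further comparisons of lengths.

Each phase therefore multiplies the count by at most $n^{19}$. On every final interval, the optimum is a sum of affine functions. ∎

### Proof of Lemma 4

Fix a state $s$ and drop it from the notation. Let $Z=\sum_iw_i\in[1,k]$ and $\tilde Z=\sum_i\tilde w_i$. Since $\|\tilde w-w\|_1\le k\delta$, we have $\tilde Z\ge1/2$ and $\|\tilde\pi-\pi_\alpha\|_1\le2k\delta$.

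Put $c_i=Q_\pi(s,i)-\min_jQ_\pi(s,j)\ge0$. For every step-size $\alpha'$,
$$\langle\pi_{\alpha'},c\rangle\le\langle\pi,c\rangle\le\beta,\qquad w_i(\alpha')\le k\,\pi_{\alpha'}(i).$$
Hence $\bar w_ic_i\le k\beta$, and
$$|A_{\tilde\pi}(s)-A_{\pi_\alpha}(s)|=\frac{\big|\langle\tilde w-w,c\rangle+(Z-\tilde Z)\langle\pi_\alpha,c\rangle\big|}{\tilde Z}\le4k^2\delta\beta.$$

The identity
$$\eta_{\tilde\pi}-\eta_{\pi_\alpha}=\gamma\,\eta_{\tilde\pi}(P_{\tilde\pi}-P_{\pi_\alpha})(I-\gamma P_{\pi_\alpha})^{-1}$$
gives $\|\eta_{\tilde\pi}-\eta_{\pi_\alpha}\|_1\le2k\delta/(1-\gamma)$. Using (1) and $0\le A_{\pi_\alpha}\le\beta$,
$$|\ell(\tilde\pi)-\ell(\pi_\alpha)|\le4k^2\delta\beta+\frac{2k\delta\beta}{1-\gamma}\le\frac{6k^2\delta\beta}{1-\gamma}.\qquad∎$$

### Proof of Lemma 5

We use the degree bound, kernel algorithm and unbalanced multiplication of Zhou et al. (2012), in the following form.

**Fact 2.** *Let $F$ and $X$ be polynomial matrices with $c$ columns and all dimensions at most $m$, where $F$ has full row rank less than $c$. Suppose column $i$ of both has degree at most $\sigma_i\ge0$, and let $\xi\ge\max\{m,\sum_i\sigma_i\}$. In $\tilde O(m^{\omega-1}\xi)$ field operations, one can deterministically compute a polynomial basis $N$ of the right kernel of $F$, together with the product $XN$. The shifted column degrees $\sigma'_j=\max_i(\sigma_i+\deg N_{ij})$ satisfy $\sum_j\sigma_j'\le\sum_i\sigma_i$.*

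Note that $\sigma'_j$ bounds the degree of column $j$ of $XN$.

Cut the sequence into $O(k)$ blocks of at most $n$ consecutive matrices, and halve each block recursively. In a block $I$ of $m$ matrices, call a row position *frozen* if it never changes within $I$, and *live* otherwise. There are $l\le m-1$ live positions, with at most $2m$ row versions in total.

The frozen rows are independent. Their kernel over $\mathbb R(\alpha)$ therefore has a polynomial basis $N_I$ with $l+1$ columns. We do not store $N_I$. We store only the matrix $X_I$ obtained by multiplying the live row versions, and $y_0,y_1$, by $N_I$. Both dimensions of $X_I$ are $O(m)$. We also store bounds on its column degrees whose sum is at most $(n+1)d$.

To initialize a top-level block, give it an artificial parent in which all positions are live, the basis is the identity, and every degree bound is $d$.

For a child $I'$ of $I$, let $F$ consist of the rows of $X_I$ that become frozen in $I'$. Together with the previously frozen rows, the underlying rows belong to one matrix of rank $n$. So $F$ has full row rank, and this rank is at most $l$. Apply Fact 2, taking for $X$ the other rows of $X_I$ that are needed in $I'$. If $F$ is empty, take $N$ to be the identity. Then $N_{I'}=N_IN$ is a basis of the new kernel, $X_{I'}=XN$, and the sum of the degree bounds does not increase.

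This step costs $\tilde O(m^{\omega-1}nd)$. At a leaf every row is frozen, so $N_I$ is a single kernel vector $z$, and $X_I$ is the required pair $(y_0z,y_1z)$.

Within one top-level block, a level of the recursion has $O(n/m)$ blocks of size $O(m)$. It costs $\tilde O(n^2m^{\omega-2}d)$, which is $\tilde O(n^\omega d)$. Summing over $O(\log n)$ levels and $O(k)$ top-level blocks proves the lemma. ∎
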